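# A short proof of the optimal wavelet rates for a hidden density in a mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the $L^p$ ($1\le p<\infty$) convergence rates obtained by Kou and Liang for the unknown component of a mixture density. Firstly, both terms of the minimax lower bound are derived from one family of densities and one application of the Cauchy–Schwarz inequality. Secondly, the upper bounds for the linear and hard thresholding estimators are derived from one interpolation inequality and one exponential moment. No testing lemma, packing theorem, concentration theorem or Besov embedding is quoted. The full parameter range is covered, and the logarithmic factor is slightly smaller.

**AMS subject classifications:** 62G07, 62G20, 42C40

**Keywords:** mixture model; minimax lower bound; wavelet thresholding; $L^p$ risk

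## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in a compact set $\Omega\subset\mathbb R^d$, with density
$$g(x)=\theta h(x)+(1-\theta)f(x). \tag{1}$$
The weight $\theta\in(0,1)$ and the bounded density $h$ are given. The bounded density $f$ is to be estimated.

Model (1) arises in multiple testing [8] and with contaminated data [16]. Chagny et al. [1] studied kernel estimators of $f$, and Kou and Chen [13] studied wavelet estimators for uniform $h$. For general $h$, Kou and Liang [14] showed that wavelet estimators are optimal over Besov balls, up to a logarithm. Their result consists of a lower bound and two upper bounds, which are Theorems 1–3 below.

For direct observations, these rates are due to Donoho et al. [6]; see also [10]. The usual lower bound proof builds separate dense and sparse families. It then applies Assouad's lemma, or a Fano-type lemma with a packing [17]. Goldenshluger and Lepski [9] and Lepski [15] use a common construction for several regimes, but still need a testing lemma and a Varshamov–Gilbert bound. The usual upper bound proof combines the inequalities of Rosenthal and Bernstein, and splits the resolution levels at points that depend on the regime. The maxiset approach [4, 12] replaces the splitting by a general theorem on weak Besov spaces and by embeddings.

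The contribution of this paper is a proof that needs none of these tools. For the lower bound, we divide a resolution level into blocks and place one wavelet in each block. The two rates are two choices of block size in a single inequality. For the upper bound, one interpolation exponent gives the same estimate at every thresholded level, and it also controls the omitted levels. Apart from the listed properties of the wavelet basis, only the inequalities of Hölder, Minkowski and Markov are used.

Several ingredients come from earlier work.

- One spike per block is the independent blocks prior of sparse normal mean estimation; see Johnstone [11].
- Counting a ball instead of constructing a packing follows Duchi and Wainwright [7]. Our Cauchy–Schwarz step is an elementary case of the $\chi^2$ bound of Chen, Guntuboyina and Zhang [2].
- Lemma 5 is essentially the thresholding inequality of Delyon and Juditsky [5], and Lemma 4 is the standard first step towards Bernstein's inequality.
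- The interpolation exponent is the weak Besov index of [4, 12].

Each ingredient is proved here in the form required.

Section 2 collects the facts on wavelets. Section 3 proves the lower bound, and Section 4 proves the upper bounds. The estimators are those of [14], where simulations can be found.

## 2. Wavelet and Besov space

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the fixed parameters, the basis and bounds for $f$ and $h$. We write $A\sim B$ if $A\lesssim B\lesssim A$. Throughout, $n\ge2$, $1\le p<\infty$ and $x_+=\max\{x,0\}$.

Let $\Phi_{j,k}$ and $\Psi_{j,\lambda}$, $j\ge\tau$, be continuous, compactly supported Daubechies scaling functions and wavelets. The index $\lambda$ records both position and direction. We use the following standard properties.

**(W1)** For $F\in L^2(\Omega)$ and $j_*\ge\tau$, we have in $L^2(\Omega)$
$$F=\sum_k\alpha_{j_*,k}\Phi_{j_*,k}+\sum_{j\ge j_*}D_jF,\qquad D_jF:=\sum_\lambda\beta_{j,\lambda}\Psi_{j,\lambda},$$
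where $\alpha_{j,k}=\int_\Omega F\Phi_{j,k}$ and $\beta_{j,\lambda}=\int_\Omega F\Psi_{j,\lambda}$.

**(W2)** Let $(\chi_\lambda)$ be the scaling functions, or the wavelets, of level $j$. There are $\lesssim2^{jd}$ of them, $\sum_\lambda|\chi_\lambda|\lesssim2^{jd/2}$ pointwise, and $\|\chi_\lambda\|_1\lesssim2^{-jd/2}$.

**(W3)** For every cube $Q\subset\Omega$ there is $j_0$ such that each level $j\ge j_0$ contains $M_j:=2^{(j-j_0)d}$ wavelets with disjoint supports in $Q$. They have integral zero, $L^2$ norm one, and a common $L^p$ norm $\mu_j\sim2^{jd(1/2-1/p)}$.

These properties hold for the periodized and the boundary-corrected orthonormal bases on a cube [3, 10]. For general $\Omega$, they hold for the orthonormal basis of $\mathbb R^d$ if functions are extended by zero and only basis elements whose supports meet $\Omega$ are kept.

Put $\sigma:=s+d/2-d/\eta$. As in [14], the Besov norm is
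$$\|F\|_{B^s_{\eta,q}}:=\|(\alpha_{\tau,k})_k\|_\eta+|F|_B,\qquad |F|_B:=\Big\|\big(2^{j\sigma}\|(\beta_{j,\lambda})_\lambda\|_\eta\big)_{j\ge\tau}\Big\|_q .$$
With $\nu:=\min\{1,\eta,q\}$, the functional $|\cdot|_B^\nu$ is subadditive. We denote by $B^s_{\eta,q}(\Omega,T)$ the set of densities of norm at most $T$.

For a random function $Y$, let $[\![Y]\!]:=(\mathbb E\|Y\|_p^p)^{1/p}$. This is a norm.

**Lemma 1.** *For either family in* (W2),
$$\Big\|\sum_\lambda c_\lambda\chi_\lambda\Big\|_p^p\lesssim2^{jd(p/2-1)}\sum_\lambda|c_\lambda|^p .$$
*In particular, if the $c_\lambda$ are random and $\mathbb E|c_\lambda|^p\lesssim v^p$, then $[\![\sum_\lambda c_\lambda\chi_\lambda]\!]\lesssim2^{jd/2}v$.*

*Proof.* Hölder's inequality gives $|\sum c_\lambda\chi_\lambda|^p\le(\sum|\chi_\lambda|)^{p-1}\sum|c_\lambda|^p|\chi_\lambda|$. Integrate and use (W2). $\square$

**Lemma 2.** *Let $f\in B^s_{\eta,q}(\Omega,T)$, $0<r\le p$ and $t>0$. If $|c_\lambda|\le\min\{|\beta_{j,\lambda}|,t\}$ for all $\lambda$, then*
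$$\Big\|\sum_\lambda c_\lambda\Psi_{j,\lambda}\Big\|_p^p\lesssim t^{p-r}2^{j\varphi(r)},\qquad \varphi(r):=\frac{dp}2-r\Big(s+\frac d2\Big)+d\Big(\frac r\eta-1\Big)_+ .$$

*Proof.* We have $|c_\lambda|^p\le t^{p-r}|\beta_{j,\lambda}|^r$. Comparing the $\ell^r$ and $\ell^\eta$ norms of a vector with $\lesssim 2^{jd}$ entries gives
$$\sum_\lambda|\beta_{j,\lambda}|^r\lesssim2^{jd(1-r/\eta)_+}\,2^{-jr\sigma}.$$
Apply Lemma 1 and add the exponents. $\square$

## 3. Lower bound estimation

In this section $\Omega=[0,b]^d$, $0<\eta,q<\infty$ and $s>d/\eta$. The radius $T$ is such that some density $y$ has $\|y\|_{B^s_{\eta,q}}<T$; see Remark 1. For an arbitrary estimator $\hat f_n$, put
$$R_n:=\sup_{f\in B^s_{\eta,q}(\Omega,T)}\mathbb E\|\hat f_n-f\|_p .$$

By (W2), $\|D_jy\|_\infty\lesssim2^{-j(s-d/\eta)}$, so the wavelet series of $y$ converges uniformly. Thus $y$ is continuous, and $y\ge c_0>0$ on some cube $Q\subset\Omega$. Fix $y$ and $Q$, and take $j_0$, $M_j$ and $\mu_j$ from (W3).

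**Lemma 3.** *If $M_j=NK$ with integers $N\ge1$ and $K\ge256$, then*
$$R_n\gtrsim N^{1/p}\,2^{jd(1/2-1/p)}\min\Big\{N^{-1/\eta}2^{-j\sigma},\ \sqrt{\frac{\ln K}n}\Big\}. \tag{2}$$

*Proof.* Let $a$ be $\varepsilon$ times the minimum in (2). Label the wavelets from (W3) as $\psi_{i,l}$, where $1\le i\le N$ and $1\le l\le K$. For each word $w\in\{1,\dots,K\}^N$, set
$$f_w:=y+a\sum_{i=1}^N\psi_{i,w_i}.$$
The perturbation is supported in $Q$ and has integral zero. Moreover,
$$|f_w-y|_B=aN^{1/\eta}2^{j\sigma}\le\varepsilon,\qquad\|f_w-y\|_\infty\lesssim a2^{jd/2}\le\varepsilon .$$
Hence all $f_w$ are bounded densities in $B^s_{\eta,q}(\Omega,T)$ if $\varepsilon$ is a small constant, independent of $n,j,N,K$. We also require $\varepsilon^2\le c_0/4$.

Let $g_w$ and $g_0$ be the mixtures (1) formed from $f_w$ and $y$. Let $P_w$ and $P_0$ be the corresponding laws of the sample, and put $L_w:=dP_w/dP_0$. Since $g_w=g_0$ outside $Q$ and $g_0\ge(1-\theta)c_0$ on $Q$,
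$$\mathbb E_0L_w^2=\Big(1+\int_Q\frac{(g_w-g_0)^2}{g_0}\Big)^n\le e^{nNa^2/c_0}\le K^{N/4}. \tag{3}$$

Put $\rho:=\frac12a\mu_jN^{1/p}$ and $A_w:=\{\|\hat f_n-f_w\|_p<\rho\}$. The supports are disjoint, so
$$\|f_w-f_v\|_p^p=2(a\mu_j)^p\,\#\{i:w_i\ne v_i\}.$$
If $A_v$ and $A_w$ both occur, the left side is less than $(2\rho)^p$, and so $w$ and $v$ differ in fewer than $N/2$ places. Given $v$, there are at most $2^N$ choices of these places and at most $K^{N/2}$ choices of letters in them. Therefore, for every sample,
$$\sum_w\mathbb I_{A_w}\le2^NK^{N/2}. \tag{4}$$

Apply the Cauchy–Schwarz inequality to the average over $w$ and $P_0$. By (3) and (4),
$$\Big(K^{-N}\sum_wP_w(A_w)\Big)^2=\Big(K^{-N}\sum_w\mathbb E_0[L_w\mathbb I_{A_w}]\Big)^2\le K^{N/4}\cdot2^NK^{-N/2}=\big(2K^{-1/4}\big)^N\le\frac12 .$$
Some $w$ therefore has $P_w(A_w)\le3/4$. For this $w$, $\mathbb E_w\|\hat f_n-f_w\|_p\ge\rho/4$, which gives (2). $\square$

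**Theorem 1.** *Under the assumptions of this section, every estimator $\hat f_n$ in model* (1) *satisfies*
$$\sup_{f\in B^s_{\eta,q}(\Omega,T)}\mathbb E\|\hat f_n-f\|_p\gtrsim\max\Bigg\{n^{-\frac s{2s+d}},\ \Big(\frac{\ln n}n\Big)^{\frac{s-d/\eta+d/p}{2(s-d/\eta)+d}}\Bigg\}.$$

**Remark 1.** The condition on $T$ is implicit in [14], whose proof assumes a positive density in the ball and perturbs it within the ball. It cannot be dropped. For the periodized basis and $\eta>1$, the uniform density is the unique density of least norm. If $T$ equals that norm, the class has one element and the minimax risk is zero.

*Proof of Theorem 1.* We apply Lemma 3 twice, with $j\ge j_0+8$.

Take $K=256$, $N=M_j/256\sim2^{jd}$ and $2^j\sim n^{1/(2s+d)}$. Both entries of the minimum are $\sim n^{-1/2}$, so
$$R_n\gtrsim2^{jd/2}n^{-1/2}\sim n^{-s/(2s+d)}.$$

Take $K=M_j$, $N=1$ and $2^j\sim(n/\ln n)^{1/(2\sigma)}$. Then $\ln K\sim\ln n$ and both entries are $\sim2^{-j\sigma}$, so
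$$R_n\gtrsim2^{-j(s-d/\eta+d/p)}\sim(\ln n/n)^{(s-d/\eta+d/p)/(2\sigma)}.$$
Since $2\sigma=2(s-d/\eta)+d$, the theorem follows. $\square$

## 4. Upper bound estimations

In this section $f\in B^s_{\eta,q}(\Omega,T)$, where $T$ is arbitrary, $\eta,q\in[1,\infty)$ and $s>0$. As in [14], we assume
$$p<\eta,\qquad\text{or}\qquad\eta\le p\ \text{ and }\ s>d/\eta. \tag{5}$$
For a basis function $\chi$, define
$$\hat c(\chi):=\frac1{1-\theta}\Big(\frac1n\sum_{i=1}^n\chi(X_i)-\theta\int_\Omega h\chi\Big),\qquad Z(\chi):=\hat c(\chi)-\int_\Omega f\chi .$$
The empirical coefficients are $\hat\alpha_{j,k}:=\hat c(\Phi_{j,k})$ and $\hat\beta_{j,\lambda}:=\hat c(\Psi_{j,\lambda})$.

### 4.1. Linear estimator

The linear estimator is
$$\hat f_n^{\rm lin}:=\sum_k\hat\alpha_{j_*,k}\Phi_{j_*,k}.$$

**Lemma 4.** *Let $\chi$ be a basis function of level $j$, and let $L>0$ satisfy $2^{jd}L\lesssim n$. Then*
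$$\mathbb E\exp\big(\sqrt{nL}\,|Z(\chi)|\big)\le2e^{C_0L}.$$
*Here $C_0$ depends only on $\theta$, a bound for $g$, the basis and the constant in the hypothesis.*

*Proof.* By (1), $\sqrt{nL}\,Z(\chi)=\sum_i\xi_i$, where
$$\xi_i:=\sqrt{\frac Ln}\;\frac{\chi(X_i)-\mathbb E\chi(X_i)}{1-\theta}.$$
These variables are independent and centered. By (W2) and the boundedness of $g$, we have $|\xi_i|\lesssim1$ and $\mathbb E\xi_i^2\lesssim L/n$. On a bounded interval $e^x\le1+x+Cx^2$, so $\mathbb Ee^{\pm\xi_i}\le e^{C_0L/n}$. Multiply over $i$ and use $e^{|x|}\le e^x+e^{-x}$. $\square$

Taking $L=1$ and using $x^p\lesssim e^x$ for $x\ge 0$, we get $\mathbb E|Z(\chi)|^p\lesssim n^{-p/2}$. Hence, by Lemma 1,
$$V:=\Big[\!\!\Big[\sum_k(\hat\alpha_{j_*,k}-\alpha_{j_*,k})\Phi_{j_*,k}\Big]\!\!\Big]\lesssim\sqrt{\frac{2^{j_*d}}n}\qquad\text{whenever }2^{j_*d}\lesssim n. \tag{6}$$

**Theorem 2.** *Assume* (5). *Let $s':=s-d(1/\eta-1/p)_+$ and $2^{j_*}\sim n^{1/(2s'+d)}$. Then*
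$$\mathbb E\|\hat f_n^{\rm lin}-f\|_p^p\lesssim n^{-\frac{s'p}{2s'+d}}.$$

*Proof.* By (5), $s'>0$. Since $\varphi(p)=-ps'$, Lemma 2 with $r=p$ and $t$ large gives $\|D_jf\|_p\lesssim2^{-js'}$. By (W1) and (6),
$$[\![\hat f_n^{\rm lin}-f]\!]\le V+\sum_{j\ge j_*}\|D_jf\|_p\lesssim\sqrt{\frac{2^{j_*d}}n}+2^{-j_*s'}\sim n^{-\frac{s'}{2s'+d}}.\qquad\square$$

### 4.2. Nonlinear wavelet estimator

Let $t_n:=\sqrt{\ln n/n}$ and fix $m>s$. Choose levels $j_*\le j_2$ with $2^{j_*}\sim n^{1/(2m+d)}$ and $2^{j_2}\sim(n/\ln n)^{1/d}$. The hard thresholding estimator is
$$\hat f_n^{\rm non}:=\sum_k\hat\alpha_{j_*,k}\Phi_{j_*,k}+\sum_{j=j_*}^{j_2}\sum_\lambda\hat\beta_{j,\lambda}\mathbb I_{\{|\hat\beta_{j,\lambda}|\ge\kappa t_n\}}\Psi_{j,\lambda}.$$
As in [14], $\kappa$ is a sufficiently large constant. Any $\kappa\ge4(C_0+p)$ will do.

**Lemma 5.** *Let $x,z\in\mathbb R$, $\ell>0$ and $\Delta:=(x+z)\mathbb I_{\{|x+z|\ge\ell\}}-x$. If $|z|\le\ell/2$, then $|\Delta|\le\min\{|x|,3\ell/2\}$. Otherwise $|\Delta|\le3|z|$.*

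*Proof.* Either $\Delta=z$ and $|x|\ge\ell-|z|$, or $\Delta=-x$ and $|x|<\ell+|z|$. Each alternative gives both assertions. $\square$

**Theorem 3.** *Assume* (5), *and let*
$$\delta:=\begin{cases}\dfrac s{2s+d},&\eta>\dfrac{pd}{2s+d},\\[3mm]\dfrac{s-d/\eta+d/p}{2(s-d/\eta)+d},&\eta\le\dfrac{pd}{2s+d}.\end{cases}$$
*Then*
$$\mathbb E\|\hat f_n^{\rm non}-f\|_p^p\lesssim(\ln n)^{(1+\delta)p}\,n^{-\delta p}\lesssim(\ln n)^{3p/2}\,n^{-\delta p}.$$

**Remark 2.** The last bound is the one stated in [14]. Since $\mathbb E\|Y\|_p\le[\![Y]\!]$, Theorems 2 and 3 can be compared directly with Theorem 1. In the setting of that theorem, the linear estimator is rate optimal for $p\le\eta$. The nonlinear estimator is optimal up to a logarithm for every $p$.

*Proof of Theorem 3.* Put $r:=p(1-2\delta)$. In the first case of the definition of $\delta$, we have $r=pd/(2s+d)<\eta$. In the second case, (5) gives $s>d/\eta$, and $r=d(p-2)/(2\sigma)\ge\eta$. In both cases $0<r<p$, and substitution gives $\varphi(r)=0$. This equation forces $r(s+d/2)\ge dp/2$, that is, $\delta\le s/(2s+d)<1/2$. Lemma 2 now reads, at every level $j$,
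$$|c_\lambda|\le\min\{|\beta_{j,\lambda}|,t\}\ \text{ for all }\lambda\quad\Longrightarrow\quad\Big\|\sum_\lambda c_\lambda\Psi_{j,\lambda}\Big\|_p\lesssim t^{2\delta}. \tag{7}$$

Let $\Delta_{j,\lambda}:=\hat\beta_{j,\lambda}\mathbb I_{\{|\hat\beta_{j,\lambda}|\ge\kappa t_n\}}-\beta_{j,\lambda}$. By (W1),
$$[\![\hat f_n^{\rm non}-f]\!]\le V+\sum_{j>j_2}\|D_jf\|_p+\sum_{j=j_*}^{j_2}\Big[\!\!\Big[\sum_\lambda\Delta_{j,\lambda}\Psi_{j,\lambda}\Big]\!\!\Big]. \tag{8}$$

For the first term, (6) gives $V\lesssim n^{-m/(2m+d)}\le n^{-\delta}\lesssim t_n^{2\delta}$.

For the second term, (W2) gives $|\beta_{j,\lambda}|\le\|f\|_\infty\|\Psi_{j,\lambda}\|_1\lesssim2^{-jd/2}$. By (7), $\|D_jf\|_p\lesssim2^{-jd\delta}$. The sum is therefore $\lesssim2^{-j_2d\delta}\sim t_n^{2\delta}$.

For the third term, fix $j\le j_2$ and write $Z_\lambda:=Z(\Psi_{j,\lambda})$ and $G_\lambda:=\{|Z_\lambda|\le\kappa t_n/2\}$. By Lemma 5 and (7), for every sample,
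$$\Big\|\sum_\lambda\Delta_{j,\lambda}\mathbb I_{G_\lambda}\Psi_{j,\lambda}\Big\|_p\lesssim t_n^{2\delta}. \tag{9}$$
Put $U:=\sqrt{n\ln n}\,|Z_\lambda|$. On $G_\lambda^c$ we have $U>\frac\kappa2\ln n$, and Lemma 5 gives
$$|\Delta_{j,\lambda}|^p\le(3U)^p\lesssim e^{U/2}\le n^{-\kappa/4}e^U .$$
Lemma 4 with $L=\ln n$ yields $\mathbb E\big[|\Delta_{j,\lambda}|^p\mathbb I_{G_\lambda^c}\big]\lesssim n^{C_0-\kappa/4}\le n^{-p}$. By Lemma 1,
$$\Big[\!\!\Big[\sum_\lambda\Delta_{j,\lambda}\mathbb I_{G_\lambda^c}\Psi_{j,\lambda}\Big]\!\!\Big]\lesssim\frac{2^{jd/2}}n\lesssim n^{-1/2}\lesssim t_n^{2\delta}. \tag{10}$$

The third term of (8) involves $\lesssim\ln n$ levels. Hence $[\![\hat f_n^{\rm non}-f]\!]\lesssim(\ln n)\,t_n^{2\delta}=(\ln n)^{1+\delta}n^{-\delta}$. Raising this to the power $p$ completes the proof. $\square$

**Remark 3.** If $\eta\ne pd/(2s+d)$, the same proof gives the sharper bound $(\ln n/n)^{\delta p}$, which is classical for direct observations. Indeed, $r\ne\eta$ in this case, so $\varphi(r\pm\epsilon)=\mp c\epsilon$ for some $c>0$ and a small fixed $\epsilon>0$. Put $x_j:=2^{cj}t_n$. Lemma 2 with the exponents $r\pm\epsilon$ improves (9) by the factor $\min\{x_j,1/x_j\}^{\epsilon/p}$, whose sum over $j$ is bounded. The terms (10) contribute $\lesssim n^{-1/2}\ln n\lesssim t_n^{2\delta}$ in total.
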